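\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\Sm}{\mathcal S}
\newcommand{\A}{\mathsf A}
\newcommand{\nn}{\mathbf n}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\ds}{\,\mathrm ds}
\DeclareMathOperator{\dv}{div}

\title{Upper and lower error bounds for finite element shape gradients of Dirichlet eigenvalues on polygons and polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods in eigenvalue optimization rely on finite element approximations of Eulerian derivatives. We study their accuracy for the Dirichlet Laplacian on Lipschitz polygons and polyhedra, using Lagrange elements of degree $k$ on quasi-uniform or power-graded meshes. For velocities in $W^{1+\theta,\infty}$, $0\le\theta\le k$, the volume formula has error $O(h^{k+\theta}+R_h)$. The corner term $R_h$ is explicit and equals $h^{2k}$ under sufficient grading. For the first eigenvalue of a polygon with largest angle $\omega$, this bound is attained on every such mesh family, provided that $\pi/\omega$ is not an integer and one critical grading is excluded. For simple eigenvalues and Lipschitz velocities, linear elements have exactly order one, which corrects an estimate of Zhu and Hu. Smoothing the velocity inside the domain improves $h^{k+\theta}$ to $h^{k+1+\theta}$, with a logarithmic factor if $\theta=k-1$. For linear elements on quasi-uniform meshes of convex domains, we also remove the extra eigenfunction regularity from Zhu and Hu's estimate for $H^2$ velocities, and both that regularity and the logarithm from their boundary estimate.
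\end{abstract}

\section{Introduction}
Eigenvalues are among the most common objectives in the optimal design of vibrating structures \cite{DZ,Henrot}. A descent algorithm needs their Eulerian derivative, which can be written as a boundary integral or as a volume integral. The two expressions agree for exact eigenfunctions but differ for finite element eigenfunctions. The domains met during an optimization are usually polygons or polyhedra, often nonconvex, and the velocities may be no better than Lipschitz \cite{DHH}. Error estimates should therefore account for both kinds of roughness.

Hiptmair, Paganini and Sargheini \cite{HPS} showed by duality that, for $H^2$-regular source problems and sufficiently smooth velocities, linear elements give order two for the volume formula. They obtained order one for the boundary formula. Higher-order discretizations were studied in \cite{PWF}. Zhu and Hu \cite{ZH} treated Laplace eigenvalues with linear elements on quasi-uniform meshes. For the volume formula, their Theorem 3.2 states the error bounds
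\begin{equation}\label{ZH}
Ch^{2s}|\V|_{W^{1,\infty}}\ \text{ if }u\in H^{1+s},\ 0<s\le1,
\qquad Ch^2|\V|_{H^2}\ \text{ if }u\in W^{2,4}.
\end{equation}
For the boundary formula they obtain $O(h|\log h|^{1-1/d})$ if $u\in W^{2,\infty}$. (Our comparisons refer to the arXiv text \cite{ZH}. A later journal version is \cite{ZHL}.) Gong and Zhu \cite{GZ} improved the boundary formula by means of a variational normal derivative and explained its good behaviour for Neumann problems. Their correction was carried over to eigenvalues in \cite{GLZ}. Bogosel and Bucur \cite{BB} estimated discretization errors for derivatives with respect to the vertices of a polygon. It is also known that the discrete volume formula does not vanish on interior velocities \cite{ES}, and restricted deformations have been proposed as a remedy \cite{EHLW}.

In this paper we consider the Dirichlet problem on any Lipschitz polygon or polyhedron, with elements of any degree $k$ and a mesh grading parameter $0<\mu\le1$. The value $\mu=1$ gives quasi-uniform meshes. No regularity of the eigenfunctions is assumed. Let $\alpha$ be the corner exponent in \eqref{alpha}; on a polygon with largest angle $\omega$ one can take $\alpha=\pi/\omega$. Put
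\begin{equation}\label{Rh}
R_h=\begin{cases}h^{2k},&\mu k<\alpha,\\ h^{2k}|\log h|^2,&\mu k=\alpha,\\ h^{2\alpha/\mu}|\log h|,&\mu k>\alpha.\end{cases}
\end{equation}
For a simple eigenvalue and $0\le\theta\le k$ we prove the following.
\begin{enumerate}
\item The volume formula has error $O(h^{k+\theta}+R_h)$ in the dual norm of $W^{1+\theta,\infty}$ (Theorem~\ref{main}).
\item A smoothed volume formula, built from the same discrete eigenpair, has error $O(h^{k+1+\theta}+R_h)$ in the same norm. The first term carries a logarithm if $\theta=k-1$ (Theorem~\ref{main}).
\item The first bound is two-sided for the first eigenvalue of a polygon if $\alpha=\pi/\omega\notin\mathbb N$ and $\mu k\ne\alpha$. For $k=1$ and $\theta=0$ the order is exactly one on every polygon and polyhedron (Corollary~\ref{exact}).
\item On quasi-uniform meshes the boundary formula has order $\min\{k,2\alpha-1\}$, with a logarithm if the two numbers agree (Theorem~\ref{bdry}). If also the domain is convex and $k=1$, the volume formula has order two for $H^2$ velocities (Theorem~\ref{H2}).
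\end{enumerate}
Thus the first estimate in \eqref{ZH} is false for $s>1/2$. The smoothed formula with linear elements does achieve that rate for all $s<\min\{1,\alpha\}$. On convex domains it achieves the rate for $s=1$ up to one logarithm. The first two results extend to multiple eigenvalues.

The duality argument goes back to \cite{HPS} in this context. The combination of dyadic shells with interior estimates is due to Schatz and Wahlbin \cite{SW78}, and our smoothing is a construction of Whitney type, cf.\ \cite{Stein}. What we add is an estimate for functionals concentrated in thin boundary layers, the resulting rates, and the lower bounds.

Section 2 contains the setting, local error estimates for eigenfunctions and the shape calculus. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 concludes, and an appendix proves a decay lemma.

\section{Problem formulation}
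Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron, scaled to have diameter less than one. We consider
\[
-\Delta u=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
Let $\Sigma$ be the set of vertices if $d=2$, and the union of the closed edges if $d=3$. Set
\[
r=\operatorname{dist}(\cdot,\Sigma),\qquad \delta=\operatorname{dist}(\cdot,\partial\Omega),\qquad N_t=\{x\in\Omega:r(x)<t\}.
\]
Let $\omega<2\pi$ be the largest interior (dihedral) angle. For $d=3$, define $\nu>0$ so that $\nu(\nu+1)$ is the least Dirichlet eigenvalue among the spherical sections of the vertex cones. We fix $\alpha$ with
\begin{equation}\label{alpha}
\tfrac12<\alpha\le\pi/\omega\quad(d=2),\qquad \tfrac12<\alpha<\min\{\pi/\omega,\ \nu+\tfrac12\}\quad(d=3).
\end{equation}
This is always possible. If $\Omega$ is convex, then $\omega<\pi$ and $\nu\ge1$, so we may take $\alpha>1$.

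We write $\|\cdot\|_U$ for the $L^2(U)$ norm and omit $U$ when $U=\Omega$. Put $\nabla_rv=(\nabla v,v/r)$. Since $r\ge\delta$, Hardy's inequality gives $\|\nabla_rv\|\lesssim\|\nabla v\|$ on $H^1_0(\Omega)$. The constants in $\lesssim$ and $\simeq$ may depend on $\Omega,\lambda,k,\mu,\alpha,\theta$ and the mesh constants. They do not depend on the velocity or on $h$, which is always sufficiently small.

Fix an eigenvalue $\lambda$ of multiplicity $l$. Let $\E$ be its eigenspace and $Q$ the $L^2$ projection onto $\E$. Put $b(v,w)=(\nabla v,\nabla w)-\lambda(v,w)$. For $\ell\in H^{-1}(\Omega)$ define $G\ell\in H^1_0(\Omega)$ by
\[
QG\ell=0,\qquad b(G\ell,v)=\ell(v-Qv)\quad\forall v\in H^1_0(\Omega).
\]
The operator $G$ is bounded, and $\ell_1(G\ell_2)=\ell_2(G\ell_1)$.

\subsection{\emph{A priori} error estimates for eigenfunctions}
Let $0<\mu\le1$ and $h_*=h^{1/\mu}$. We use conforming shape-regular simplicial meshes whose element diameters satisfy
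\begin{equation}\label{mesh}
h_K\simeq h\,(r(x)+h_*)^{1-\mu}\qquad\text{for all }x\in K.
\end{equation}
They have $O(h^{-d})$ elements if $d=2$, or if $d=3$ and $\mu>1/3$. Let $V_h\subset H^1_0(\Omega)$ be the Lagrange space of degree $k\ge1$. The Scott--Zhang operator $I_h$ \cite{SZ} satisfies $\|v-I_hv\|_{H^1(K)}\lesssim h_K^m\|\nabla^{m+1}v\|_{\widetilde K}$ for $0\le m\le k$, where $\widetilde K$ is the patch around $K$. The analogous $L^\infty$ bounds also hold.

Put $\rho_j=2^{-j}$ and choose $J$ with $\rho_J\le h_*<2\rho_J$. Define
\[
A_j=N_{\rho_j}\setminus N_{\rho_{j+1}}\ \ (0\le j<J),\qquad A_J=N_{\rho_J},\qquad \epsilon_j=(\rho_J/\rho_j)^\mu\simeq h\rho_j^{-\mu}.
\]
Elements meeting $A_j$ have diameter $\simeq\epsilon_j\rho_j$. We write
\[
A_j^+=\bigcup_{|i-j|\le L}A_i,\qquad A_j(\tau)=\{x\in A_j^+:\delta(x)<\tau\rho_j\}.
\]
The constant $L$ may increase from one occurrence to the next, but only a bounded number of times. Patches of elements meeting $A_j$ lie in $A_j^+$, and $A_j(\tau)=A_j^+$ for $\tau\ge2^L$.

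We call $j$ \emph{outer} if $j<J-L_0$, and \emph{inner} otherwise. The constant $L_0$ is chosen large, after all the constants $L$. For outer $j$, we have $r\simeq\rho_j$ on $A_j^+$ and $\epsilon_j$ is as small as needed. For inner $j$, we have $\epsilon_j\simeq1$. We also fix a smooth partition of unity $\chi_0,\dots,\chi_J$ on $\Omega$, with $\chi_j=0$ outside $A_j^+$ and $|\nabla^n\chi_j|\lesssim\rho_j^{-n}$.

The corners enter the general upper bounds through the next lemma, which is proved in the Appendix.

\begin{lemma}\label{decay}
{\rm(i)} If $w\in\E$ and $t>0$, then $\|\nabla_rw\|_{N_t}\lesssim t^\alpha\|w\|$.

{\rm(ii)} Let $\ell(v)=(H,\nabla_rv)$, where $H\in L^2(\Omega)^{d+1}$ vanishes outside $A_j$. Then $\|\nabla_rG\ell\|_{A_i}\lesssim2^{-\alpha|i-j|}\|H\|$ for all $i$.
\end{lemma}

There is $0<\kappa<1/16$ with the following property. If $B$ is the ball with centre $x\in\Omega$ and radius $t=\kappa r(x)$, then $8B\cap\Omega$ is either $8B$ or its intersection with a half-space. We call $B$ a \emph{Whitney ball}. The closure of a subset of $\Omega$ on which $r\simeq\rho$ can be covered by Whitney balls with $t\simeq\rho$ such that the balls $8B$ have bounded overlap. These balls satisfy
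\begin{equation}\label{measure}
|B\cap\{\delta<\tau\rho\}|\lesssim\tau t^d,\qquad |B\cap\partial\Omega|_{d-1}\lesssim t^{d-1}.
\end{equation}
Elliptic regularity in the interior and at a flat boundary gives, for $z\in H^1_0(\Omega)$, $m\ge1$ and outer $j$,
\begin{equation}\label{reg}
\rho_j^m\|\nabla^{m+1}z\|_{A_j^+}\lesssim\|\nabla_rz\|_{A_j^+}+\sum_{n<m}\rho_j^{n+1}\|\nabla^n(\Delta z+\lambda z)\|_{A_j^+}.
\end{equation}
For $w\in\E$ and $n\ge0$ it gives
\begin{equation}\label{point}
t^{n-1+d/2}\|\nabla^nw\|_{L^\infty(4B\cap\Omega)}\lesssim t^{-1}\|w\|_{8B\cap\Omega}.
\end{equation}
We square \eqref{point}, sum over a covering, and use \eqref{measure} and Lemma~\ref{decay}(i). For $w\in\E$ with $\|w\|\le1$ this yields
\begin{equation}\label{w}
\rho_j^{n-1}\|\nabla^nw\|_{A_j(\tau)}\lesssim\tau^{1/2}\rho_j^\alpha\quad(j\text{ outer}),\qquad
\int_{\partial\Omega\cap\{r\le t\}}|\nabla w|^2\ds\lesssim t^{2\alpha-1}.
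\end{equation}
The second bound is a sum over all dyadic scales below $t$ and uses $\alpha>1/2$. It also follows that $\|w-I_hw\|_{H^1(\Omega)}\lesssim\eta$, where
\[
\eta^2:=\sum_{j=0}^J\epsilon_j^{2k}\rho_j^{2\alpha}.
\]
In the three cases of \eqref{Rh}, $\eta^2$ is comparable to $h^{2k}$, $h^{2k}|\log h|$ and $h_*^{2\alpha}$, respectively.

Let $(\lambda_h,u_h)$, with $\|u_h\|=1$, be any of the $l$ Galerkin eigenpairs that approximate $\lambda$. Thus $(\nabla u_h,\nabla v_h)=\lambda_h(u_h,v_h)$ for $v_h\in V_h$. From now on
\[
u=Qu_h,\qquad e=u-u_h .
\]
Then $Qe=0$ and $\|u\|^2=1-\|e\|^2$. By the standard theory \cite{BO}, $\|\nabla e\|$ is bounded by a constant times the best approximation error of $\E$ in $H^1$. Hence
\begin{equation}\label{basic}
\|\nabla e\|\lesssim\eta,\qquad 0\le\lambda_h-\lambda=b(e,e)\lesssim\eta^2 .
\end{equation}
Since $b(u,\cdot)=0$, every $z\in H^1_0(\Omega)$ satisfies
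\begin{equation}\label{galerkin}
b(z,e)=b(z-I_hz,e)-(\lambda_h-\lambda)(u_h,I_hz).
\end{equation}

Define
\[
E_j=\|\nabla_re\|_{A_j},\quad E_j^+=\|\nabla_re\|_{A_j^+},\quad
P_j=\eta^2+\sum_{i=0}^J2^{-\alpha|i-j|}\epsilon_i^kE_i,\quad X_j=\epsilon_j^k\rho_j^\alpha+P_j .
\]
The number $P_j$ measures the pollution in the $j$th shell. Both $P_j$ and $X_j$ change by a bounded factor when $j$ changes by one, and $\epsilon_j^kE_j^+\lesssim P_j$. Moreover $\sum_j\rho_j^\alpha2^{-\alpha|i-j|}\lesssim(i+1)\rho_i^\alpha$ and $\sum_iE_i^2\lesssim\eta^2$. Therefore
\begin{equation}\label{pollution}
\sum_j\rho_j^\alpha P_j\lesssim\eta^2+\eta\Big(\sum_i(i+1)^2\epsilon_i^{2k}\rho_i^{2\alpha}\Big)^{1/2}\lesssim R_h .
\end{equation}
Indeed, the square root is $O(h^k)$ if $\mu k<\alpha$, and it is $O(J\eta)$ in all cases.

We say that $\ell(v)=(F,\nabla v)+(f,v)$ is \emph{carried by} a subset of $A_j^+$ if $F$ and $f$ vanish outside that subset. We then put
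\[
|\ell|_m=\|F\|+\rho_j\|f\|+\sum_{n<m}\rho_j^{n+1}\|\nabla^n(f-\dv F)\|,\qquad m\ge0.
\]

\begin{lemma}\label{dual}
Let $j$ be outer and let $\ell$ be carried by $A_j^+$. Put $z=G\ell$ and $y=z-I_hz$. Then, for $1\le m\le k$,
\begin{equation}\label{dual1}
|\ell(e)|\lesssim\int_{A_j^+}(|\nabla y|+|y|)\,|\nabla_re|\dx+P_j|\ell|_0,\qquad \|y\|_{H^1(A_j^+)}\lesssim\epsilon_j^m|\ell|_m .
\end{equation}
In particular,
\begin{equation}\label{dual2}
|\ell(e)|\lesssim\epsilon_j^mE_j^+|\ell|_m+P_j|\ell|_0 .
\end{equation}
\end{lemma}
\begin{proof}
Define $\phi\in\E$ by $(\phi,v)=\ell(Qv)$. Then $-\Delta z-\lambda z=f-\dv F-\phi$. Lemma~\ref{decay}, with $H=(F,rf)$, gives
\[
\|\phi\|\lesssim\rho_j^\alpha|\ell|_0,\qquad\|\nabla_rz\|_{A_i^+}\lesssim2^{-\alpha|i-j|}|\ell|_0 .
\]
By \eqref{w}, the contribution of $\phi$ to \eqref{reg} on an outer shell $i$ is at most $C\rho_i^\alpha\rho_j^\alpha|\ell|_0\le C2^{-\alpha|i-j|}|\ell|_0$. For $i=j$, \eqref{reg} and interpolation give the bound on $y$ in \eqref{dual1}.

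If $|i-j|$ exceeds a suitable constant, then $F$ and $f$ vanish on $A_i^+$, and
\[
\|y\|_{H^1(A_i)}\lesssim\epsilon_i^k2^{-\alpha|i-j|}|\ell|_0 .
\]
For outer $i$ this follows from \eqref{reg} with $m=k$. For inner $i$ it follows from the $H^1$ stability of $I_h$.

As $Qe=0$, we have $\ell(e)=b(z,e)$, to which we apply \eqref{galerkin}. The distant shells contribute at most $CP_j|\ell|_0$. So does the last term of \eqref{galerkin}, by \eqref{basic} and $\|I_hz\|\lesssim|\ell|_0$.
\end{proof}

We next recall the interior estimates of Nitsche and Schatz \cite{NS} for $p=2$, and of Schatz and Wahlbin \cite{SW95} for $p=\infty$. For a ball $B$ of radius $t\le1$ put
\[
\langle v\rangle_{p,U}=t^{d/2-d/p}\big(\|\nabla v\|_{L^p(U)}+t^{-1}\|v\|_{L^p(U)}\big).
\]
Let $2B$ be covered by a quasi-uniform mesh of size at most $c_0t$, with $c_0$ small. Let $v\in W^{1,p}(2B)$ and a finite element function $v_h$ satisfy $(\nabla(v-v_h),\nabla\psi_h)=0$ for all finite element functions $\psi_h$ supported in $2B$. Then
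\begin{equation}\label{interior}
\langle v-v_h\rangle_{p,B}\lesssim\langle v\rangle_{p,2B}+t^{-1}\|v-v_h\|_{2B},\qquad p=2,\infty .
\end{equation}

\begin{lemma}\label{local}
We have $E_j\lesssim X_j$ for all $j$. For outer $j$ and $\tau>0$,
\begin{gather}
\|\nabla_re\|_{A_j(\tau)}\lesssim\tau^{1/2}X_j,\qquad\|\nabla e\|_{L^2(\partial\Omega\cap\overline{A_j})}\lesssim\rho_j^{-1/2}X_j,\label{strip}\\
\|\nabla_re\|_{L^\infty(A_j)}\lesssim\rho_j^{-d/2}X_j,\qquad\|e\|_{A_j}\lesssim\rho_j(\epsilon_jX_j+P_j).\label{sup}
\end{gather}
\end{lemma}
\begin{proof}
Let $j$ be outer and let $B$ be a Whitney ball centred in $A_j^+$. If $4B$ meets $\partial\Omega$, we reflect the mesh in the flat face and extend $u$, $u_h$ and $I_hu$ as odd functions. Then
\[
(\nabla e,\nabla\psi_h)=(q,\psi_h),\qquad q=\lambda_he-(\lambda_h-\lambda)u,
\]
for all finite element functions $\psi_h$ supported in $2B$. In the reflected case this holds because only the odd part of $\psi_h$ contributes, and that part vanishes on the face.

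Let $\xi\in H^1_0(2B)$ solve $-\Delta\xi=q$. The energy estimate, $H^3$ regularity on a ball and the embedding $H^3\subset W^{1,\infty}$ give
\[
\langle\xi\rangle_{2,2B}\lesssim t\|q\|_{2B},\qquad\langle\xi\rangle_{\infty,2B}\lesssim t\|q\|_{2B}+t^2\|\nabla q\|_{2B}.
\]
By \eqref{point}, $\langle u-I_hu\rangle_{p,2B}\lesssim\epsilon_j^k\|\nabla_ru\|_{8B\cap\Omega}$. We apply \eqref{interior} to $v=u-I_hu-\xi$ and $v_h=u_h-I_hu$, and obtain
\begin{align}
\langle e\rangle_{2,B}&\lesssim(\epsilon_j^k+\eta^2)\|\nabla_ru\|_{8B\cap\Omega}+t^{-1}\|e\|_{2B\cap\Omega},\label{e2}\\
\langle e\rangle_{\infty,B}&\lesssim(\epsilon_j^k+\eta^2)\|\nabla_ru\|_{8B\cap\Omega}+\|\nabla_re\|_{2B\cap\Omega}.\label{einf}
\end{align}
Summing the squares of \eqref{e2} over a covering gives $E_j\lesssim X_j+\rho_j^{-1}\|e\|_{A_j^+}$. Next, \eqref{dual2} with $m=1$, $F=0$ and $f=e\mathbf 1_{A_j^+}$ gives
\begin{equation}\label{eL2}
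\rho_j^{-1}\|e\|_{A_j^+}\lesssim\epsilon_jE_j^++P_j .
\end{equation}
Thus $E_j\lesssim X_j+\epsilon_jE_j^+$. This inequality is trivial for inner $j$, so it holds for all $j$. Applying it $k$ times, we find
\[
E_j\lesssim X_j+\epsilon_j^kE_j^+\lesssim X_j .
\]
Now \eqref{einf} gives $\sum_B\langle e\rangle_{\infty,B}^2\lesssim X_j^2$ for a covering of $A_j^+$ with $j$ outer. Together with \eqref{measure} and \eqref{eL2}, this proves \eqref{strip} and \eqref{sup}.
\end{proof}

The following lemma is the source of the extra order of the smoothed formula.

\begin{lemma}\label{layer}
Let $j$ be outer and $\epsilon_j\le\tau\lesssim1$. If $\ell$ is carried by $A_j(\tau)$, then
\[
|\ell(e)|\lesssim\big(|\ell|_0+\tau^k|\ell|_k\big)\big(\tau^{1/2}(\epsilon_j/\tau)^kX_j+P_j\big).
\]
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{dual}. Let $C_1$ be a large constant. Split the integral in \eqref{dual1} into the part over $A_j(C_1\tau)$ and the parts over
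\[
U_\sigma=A_j(2\sigma)\setminus A_j(\sigma),\qquad\sigma=2^nC_1\tau\lesssim1,\quad n\ge0 .
\]
By \eqref{dual1} and \eqref{strip}, the first part is at most $C\epsilon_j^k|\ell|_k\tau^{1/2}X_j$.

Let $\widetilde U_\sigma$ be the union of the patches of elements meeting $U_\sigma$. Since $\sigma\ge C_1\tau\ge C_1\epsilon_j$, a neighbourhood of $\widetilde U_\sigma$ of width $c\sigma\rho_j$ lies in $\Omega\cap\{\delta>\tau\rho_j\}$. There $(\Delta+\lambda)\nabla z=\nabla\phi$. Interior regularity and \eqref{w} give
\[
(\sigma\rho_j)^k\|\nabla^{k+1}z\|_{\widetilde U_\sigma}\lesssim\|\nabla z\|+\sum_{n=1}^k(\sigma\rho_j)^{n+1}\|\nabla^n\phi\|_{A_j^+}\lesssim|\ell|_0 .
\]
Hence $\|y\|_{H^1(U_\sigma)}\lesssim(\epsilon_j/\sigma)^k|\ell|_0$. By \eqref{strip}, the part over $U_\sigma$ is at most $C\sigma^{1/2}(\epsilon_j/\sigma)^k|\ell|_0X_j$. These bounds form a geometric series dominated by its first term.
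\end{proof}

\subsection{Shape sensitivity analysis}
For a Lipschitz vector field $W$ put $\A(W)=(\dv W)I-DW-DW^T$ and
\[
m_W(v,w)=\int_\Omega\big(\A(W)\nabla v\cdot\nabla w-\lambda\,vw\dv W\big)\dx .
\]
Consider the domains $(\mathrm{id}+tW)(\Omega)$. The right derivatives at $t=0$ of the eigenvalues issuing from $\lambda$ are the eigenvalues of the matrix of $m_W$ in an $L^2$-orthonormal basis of $\E$; see \cite[Section 2.5]{Henrot} and \cite[Proposition 2.8]{ZH}. If $\lambda$ is simple with normalized eigenfunction $\hat u$, its Eulerian derivative is therefore $\lambda'(W)=m_W(\hat u,\hat u)$.

Hadamard's boundary expression remains valid without convexity (compare \cite{Laurain}):
\begin{equation}\label{hadamard}
m_W(v,w)=-\int_{\partial\Omega}\partial_\nn v\,\partial_\nn w\;W\cdot\nn\ds,\qquad v,w\in\E .
\end{equation}
By polarization it suffices to check this for $v=w$. The tensor $T=(|\nabla w|^2-\lambda w^2)I-2\nabla w\otimes\nabla w$ is smooth on $\overline\Omega\setminus\Sigma$ and divergence free. It satisfies $m_W(w,w)=\int_\Omega T:DW\dx$, and $T\nn=-(\partial_\nn w)^2\nn$ on the faces. This proves \eqref{hadamard} if $W$ vanishes near $\Sigma$. By Lemma~\ref{decay}(i) and \eqref{w}, cutting off a general $W$ in $N_t$ changes both sides by $O(t^{2\alpha-1})$. Now let $t\to0$.

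For $0\le\theta\le k$, let $\|\V\|_{1+\theta}$ be the norm of $W^{1+\theta,\infty}(\mathbb R^d)^d$, understood as a H\"older space if $\theta$ is not an integer. Fields given only on $\Omega$ can first be extended \cite{Stein}.

By \eqref{hadamard}, we may change $\V$ inside $\Omega$ without changing the derivative. Fix $\varphi\in C_0^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,k+1$. Let $\K_t$ be convolution with $t^{-d}\varphi(\cdot/t)$. For $n\ge0$ fix a smooth cutoff $\zeta_n$ that equals one where $\delta\le\rho_{n+1}$, vanishes where $\delta\ge\rho_n$, and satisfies $|\nabla^m\zeta_n|\lesssim\rho_n^{-m}$. Define
\begin{equation}\label{S}
\Sm\V=\K_1\V+\sum_{n\ge0}W_n,\qquad W_n=\zeta_n\,(\K_{\rho_{n+1}}\V-\K_{\rho_n}\V).
\end{equation}
Thus $\Sm$ averages $\V$ over a length comparable to the distance to the boundary. It is linear and depends neither on the mesh nor on the eigenfunction.

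Let $\|\V\|_{1+\theta}\le1$ and $t\le1$. Taylor's formula and the moment conditions give
\begin{equation}\label{moll}
\begin{gathered}
\|\nabla(\V-\K_t\V)\|_{L^\infty}\lesssim t^\theta,\qquad\|\nabla^{m+1}\K_t\V\|_{L^\infty}\lesssim1+t^{\theta-m},\\
\|\nabla^mW_n\|_{L^\infty}\lesssim\rho_n^{1+\theta-m}\qquad(m\ge0).
\end{gathered}
\end{equation}
So the series \eqref{S} converges uniformly, and it telescopes to $\Sm\V=\V$ on $\partial\Omega$.

Consider its tail $T_N=\sum_{n\ge N}W_n$ on the set $\{\rho_{p+1}<\delta<\rho_p\}$. It vanishes if $p<N$, and it equals $\K_{\rho_p}\V-\K_{\rho_N}\V+W_p$ if $p\ge N$. Hence
\begin{equation}\label{tail}
\|\nabla T_N\|_{L^\infty(\Omega)}\lesssim\rho_N^\theta .
\end{equation}
In particular $\|\Sm\V\|_{W^{1,\infty}(\Omega)}\lesssim1$. By \eqref{hadamard}, $m_{\Sm\V}=m_\V$ on $\E\times\E$.

\section{\emph{A priori} error estimates of approximate shape gradients}
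We treat simple eigenvalues first and multiple eigenvalues afterwards. All integrals are assumed to be evaluated exactly.

\subsection{Simple eigenvalue case}
The discrete volume and boundary formulas are
\begin{align*}
\lambda'_h(\V)&=\int_\Omega\big(\A(\V)\nabla u_h\cdot\nabla u_h-\lambda_hu_h^2\dv\V\big)\dx,\\
\lambda'_{\partial\Omega,h}(\V)&=-\int_{\partial\Omega}(\partial_\nn u_h)^2\,\V\cdot\nn\ds .
\end{align*}
We call $\lambda_h'(\Sm\V)$ the \emph{smoothed volume formula}. From $m_W(u,u)=(1-\|e\|^2)\lambda'(W)$ we obtain
\begin{equation}\label{identity}
\lambda'(W)-\lambda_h'(W)=2m_W(u,e)-m_W(e,e)+\|e\|^2\lambda'(W)+(\lambda_h-\lambda)(u_h\dv W,u_h).
\end{equation}
By \eqref{basic}, it follows that
\begin{equation}\label{linear}
\lambda'(W)-\lambda_h'(W)=2m_W(u,e)+O\big(\eta^2\|DW\|_{L^\infty(\Omega)}\big).
\end{equation}

\begin{theorem}\label{main}
Let $\Omega$ be a Lipschitz polygon or polyhedron and let $\lambda$ be a simple Dirichlet eigenvalue. Let $\alpha$ satisfy \eqref{alpha}, let the meshes satisfy \eqref{mesh}, and let $R_h$ be given by \eqref{Rh}. Then, for $k\ge1$ and $0\le\theta\le k$,
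\begin{align}
|\lambda'(\V)-\lambda_h'(\V)|&\le C\,(h^{k+\theta}+R_h)\,\|\V\|_{1+\theta},\label{mainA}\\
|\lambda'(\V)-\lambda_h'(\Sm\V)|&\le C\,(h^{k+1+\theta}|\log h|^\iota+R_h)\,\|\V\|_{1+\theta},\label{mainB}
\end{align}
where $\iota=1$ if $\theta=k-1$ and $\iota=0$ otherwise.
\end{theorem}
\begin{proof}
Let $\|\V\|_{1+\theta}=1$, and let $w\in\E$ with $\|w\|\le1$. We show, without using the simplicity of $\lambda$, that
\begin{equation}\label{key}
|m_\V(w,e)|\lesssim h^{k+\theta}+R_h,\qquad|m_{\Sm\V}(w,e)|\lesssim h^{k+1+\theta}|\log h|^\iota+R_h .
\end{equation}
The theorem then follows from \eqref{linear}, since $\eta^2\lesssim R_h$ and $\lambda'(\Sm\V)=\lambda'(\V)$.

\emph{Step 1: localization.} Write $m_W(w,\cdot)=\sum_j\ell_j^W$, where $\ell_j^W$ has the data
\[
F=\chi_j\A(W)\nabla w,\qquad f=-\lambda\chi_jw\dv W .
\]
For inner $j$ and $W\in\{\V,\Sm\V\}$, Lemma~\ref{decay}(i) gives
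\begin{equation}\label{inner}
|\ell_j^W(e)|\lesssim\rho_j^\alpha E_j^+\lesssim\rho_j^\alpha P_j .
\end{equation}
Let $j$ be outer. If $\ell_j^W$ is carried by $A_j(\tau)$, then Leibniz' rule and \eqref{w} give
\begin{equation}\label{size}
|\ell_j^W|_m\lesssim\tau^{1/2}\rho_j^\alpha\sum_{n\le m}\rho_j^n\|\nabla^{n+1}W\|_{L^\infty(\Omega)} .
\end{equation}
A value $\tau\simeq1$ is always allowed here.

\emph{Step 2: the volume formula.} Put $t=\epsilon_j\rho_j$ and split $\V=(\V-\K_t\V)+\K_t\V$. By \eqref{moll} and \eqref{size}, the first part has $|\ell|_0\lesssim\epsilon_j^\theta\rho_j^\alpha$. The second has $|\ell|_0\lesssim\rho_j^\alpha$ and $|\ell|_k\lesssim\epsilon_j^{\theta-k}\rho_j^\alpha$. We apply the Cauchy--Schwarz inequality to the first part and \eqref{dual2} to the second. Since $E_j^+\lesssim X_j$,
\begin{equation}\label{shellA}
|\ell_j^\V(e)|\lesssim\rho_j^\alpha(\epsilon_j^\theta X_j+P_j)\lesssim\epsilon_j^{k+\theta}\rho_j^{2\alpha}+\rho_j^\alpha P_j .
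\end{equation}

\emph{Step 3: the smoothed formula.} Put $n_0=\max\{j-L,0\}$, and let $N$ be the least integer with $\rho_N<\epsilon_j\rho_j$. For $n<n_0$ we have $\zeta_n=1$ on the support of $\chi_j$ in $\Omega$. On that set,
\[
\Sm\V=\K_{\rho_{n_0}}\V+\sum_{n_0\le n<N}W_n+T_N .
\]
The first term has $|\ell|_k\lesssim\rho_j^\alpha$. By \eqref{dual2}, it contributes at most $C\rho_j^\alpha(\epsilon_j^kX_j+P_j)$.

The functional of $W_n$ is carried by $A_j(\tau)$ with $\tau=\rho_n/\rho_j\in[\epsilon_j,2^L]$. By \eqref{moll} and \eqref{size}, it satisfies $|\ell|_0+\tau^k|\ell|_k\lesssim\tau^{1/2+\theta}\rho_j^\alpha$. Lemma~\ref{layer} gives
\[
|\ell_j^{W_n}(e)|\lesssim\rho_j^\alpha\big(\epsilon_j^k\tau^{1+\theta-k}X_j+\tau^{1/2}P_j\big).
\]

The functional of $T_N$ is carried by $A_j(\epsilon_j)$. By \eqref{tail} and \eqref{size}, it has $|\ell|_0\lesssim\epsilon_j^{1/2+\theta}\rho_j^\alpha$. By \eqref{strip}, it contributes at most $C\epsilon_j^{1+\theta}\rho_j^\alpha X_j$.

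We now sum over the dyadic values of $\tau$. The total coefficient of $\rho_j^\alpha X_j$ is at most $C\epsilon_j^{\min\{1+\theta,k\}}\log^\iota(2/\epsilon_j)$, which is bounded. Hence
\begin{equation}\label{shellB}
|\ell_j^{\Sm\V}(e)|\lesssim\epsilon_j^{\min\{k+1+\theta,\,2k\}}\log^\iota(2/\epsilon_j)\,\rho_j^{2\alpha}+\rho_j^\alpha P_j .
\end{equation}

\emph{Step 4: summation.} For $0<p\le2k$ we have
\[
\sum_j\epsilon_j^p\rho_j^{2\alpha}\lesssim h^p+R_h .
\]
Indeed, the sum is $O(h^p)$ if $\mu p<2\alpha$. Otherwise $\mu k\ge\alpha$ and each term is at most $\rho_J^{2\alpha}$, so the sum is $O(Jh_*^{2\alpha})=O(R_h)$. If $\iota=1$, the first terms in \eqref{shellB} sum to at most $C\eta^2|\log h|\lesssim h^{2k}|\log h|+R_h$. Combining these bounds with \eqref{pollution}, \eqref{inner}, \eqref{shellA} and \eqref{shellB} proves \eqref{key}.
\end{proof}

\begin{remark}
For linear elements on quasi-uniform meshes, Theorem~\ref{main} gives the following rates.
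\begin{center}
\begin{tabular}{lll}
 &convex domain&L-shaped polygon\\ \hline
volume formula, $0\le\theta\le1$&$h^{1+\theta}$&$h^{1+\theta}+h^{4/3}|\log h|$\\
smoothed formula, $\theta=0$&$h^2|\log h|$&$h^{4/3}|\log h|$\\
smoothed formula, $0<\theta\le1$&$h^2$&$h^{4/3}|\log h|$
\end{tabular}
\end{center}
With the grading $\mu=1/2$, the rates for convex domains hold on every Lipschitz polygon or polyhedron, using $O(h^{-d})$ elements.
\end{remark}

We turn to the second estimate in \eqref{ZH}. The volume integral defining $\lambda'(\V)$ also makes sense for $\V\in H^2(\Omega)^d$ when $\Omega$ is convex.

\begin{theorem}\label{H2}
Let $\Omega$ be convex, let $\lambda$ be simple, and let $k=1$ and $\mu=1$. Then
\[
|\lambda'(\V)-\lambda_h'(\V)|\le Ch^2\|\V\|_{H^2(\Omega)} .
\]
\end{theorem}
\begin{proof}
Here $\eta\simeq h$, $u\in H^2(\Omega)\subset L^\infty(\Omega)$ and $\|e\|\lesssim h^2$ \cite{BO}. Choose $0<\gamma<1$ and $\beta$ with $1+\gamma<\beta<\pi/\omega$. Take polar coordinates $(\varrho,\vartheta)$ about a vertex ($d=2$) or the line of an edge ($d=3$) such that $\Omega\subset\{|\vartheta|<\omega/2\}$. The function $\psi=\varrho^{1+\gamma}\cos\beta\vartheta$ is nonnegative and satisfies $-\Delta\psi\ge c>0$ in $\Omega$. The maximum principle gives $|u|\lesssim r^{1+\gamma}$. By \eqref{point},
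\[
|\nabla u|\lesssim r^\gamma,\qquad|\nabla^2u|\lesssim r^{\gamma-1}.
\]
We also have
\begin{equation}\label{hardy}
\|r^{\gamma-1}g\|\lesssim\|g\|_{H^1(\Omega)} .
\end{equation}
In the plane this follows from the H\"older and Sobolev inequalities. For $d=3$, extend $g$ and apply the planar inequality on planes perpendicular to each edge.

Let $\|\V\|_{H^2(\Omega)}=1$. These bounds give $\|\dv(\A(\V)\nabla u)\|\lesssim1$. Integration by parts yields $|m_\V(u,e)|\lesssim\|e\|\lesssim h^2$.

Let $\Pi_h$ be the Ritz projection and $M$ the Hardy--Littlewood maximal operator. On quasi-uniform meshes of convex polytopes with $d\le3$, one has $|\nabla\Pi_hv|\lesssim M(\nabla v)$ almost everywhere for $v\in W_0^{1,1}(\Omega)$ \cite[Theorem 3.1]{DRS}. Our pointwise bounds on $u$ imply $|\nabla(u-I_hu)|\lesssim hr^{\gamma-1}$. Also $M(r^{\gamma-1})\lesssim r^{\gamma-1}$, because the mean of $r^{\gamma-1}$ over any ball of radius $t$ is $O(t^{\gamma-1})$. Taking $v=u-I_hu$, we obtain
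\[
|\nabla(u-\Pi_hu)|\lesssim hr^{\gamma-1}.
\]
Next, $\|\nabla(\Pi_hu-u_h)\|\lesssim\|\lambda u-\lambda_hu_h\|\lesssim h^2$, as in \cite[Lemma 2.3]{ZH}. An inverse inequality gives $\|\nabla(\Pi_hu-u_h)\|_{L^3(\Omega)}\lesssim h^{3/2}$. By \eqref{hardy} and $H^1\subset L^6$, we conclude that $\|\A(\V)\nabla e\|\lesssim h$. Therefore
\[
|m_\V(e,e)|\lesssim h\|\nabla e\|+\|e\|_{L^4(\Omega)}^2\lesssim h^2 .
\]
The last two terms of \eqref{identity} are $O(h^2)$, since $|\lambda'(\V)|\lesssim1$ and $\|u_h\|_{L^4(\Omega)}\lesssim1$.
\end{proof}

For the boundary formula we have the following estimate.

\begin{theorem}\label{bdry}
Under the assumptions of Theorem~\ref{main} with $\mu=1$,
\[
|\lambda'(\V)-\lambda'_{\partial\Omega,h}(\V)|\le Ch^{\min\{k,\,2\alpha-1\}}\|\V\cdot\nn\|_{L^\infty(\partial\Omega)},
\]
with an additional factor $|\log h|$ if $k=2\alpha-1$. In particular, the error is $O(h)$ for linear elements on convex domains.
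\end{theorem}
\begin{proof}
We may assume $\alpha\ne k$. Indeed, if $\alpha=k=1$, then \eqref{alpha} permits a larger $\alpha$. If $\alpha=k\ge2$, then replacing $\alpha$ by $k-1/4$ does not change the assertion.

Put $\beta=\min\{k,\alpha\}$. Then $\eta\lesssim h^\beta$ and $\sum_i2^{-\alpha|i-j|}\epsilon_i^k\lesssim\epsilon_j^\beta$. Consequently
\[
P_j\lesssim h^\beta\epsilon_j^\beta,\qquad\rho_j^\alpha P_j\lesssim h^{2\beta},\qquad X_j\lesssim h^\beta .
\]
By \eqref{hadamard} and $\|u\|^2=1+O(\eta^2)$, it suffices to estimate $\int_{\partial\Omega}|(\partial_\nn u)^2-(\partial_\nn u_h)^2|\ds$. By \eqref{w} and \eqref{strip}, the outer shells contribute at most
\[
C\sum_j\rho_j^{-1}(\rho_j^\alpha X_j+X_j^2)\lesssim h^k\sum_j\rho_j^{2\alpha-1-k}+h^{2\beta-1}.
\]
On the inner shells we use \eqref{w} for $u$ and the discrete trace inequality for $u_h$. They contribute at most
\[
Ch^{2\alpha-1}+Ch^{-1}\|\nabla u_h\|^2_{N_{Ch}}\lesssim h^{2\alpha-1}+h^{-1}\eta^2\lesssim h^{2\beta-1}.
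\]
Since $2\beta-1\ge\min\{k,2\alpha-1\}$, the result follows.
\end{proof}

\begin{remark}
For the first eigenfunction of a convex polygon, the assumption $u\in W^{2,4}$ of \cite{ZH} fails if $\omega\ge2\pi/3$. The assumption $u\in W^{2,\infty}$ fails if $\omega>\pi/2$. Both facts follow from \eqref{expansion} below. Theorems~\ref{H2} and \ref{bdry} need neither assumption.
\end{remark}

\subsection{Multiple eigenvalue case}
Let $(\lambda_{p,h},u_{p,h})$, $1\le p\le l$, be the orthonormal discrete eigenpairs that approximate $\lambda$. Let $\sigma_1(\V)\le\dots\le\sigma_l(\V)$ be the directional derivatives described in Section 2.2. Denote by $\sigma_1^h(W)\le\dots\le\sigma_l^h(W)$ the eigenvalues of the matrix with entries
\[
\int_\Omega\big(\A(W)\nabla u_{p,h}\cdot\nabla u_{q,h}-\lambda_{1,h}\,u_{p,h}u_{q,h}\dv W\big)\dx .
\]

\begin{theorem}
Let the assumptions of Theorem~\ref{main} hold, except that $\lambda$ may have any multiplicity. Then $\max_p|\sigma_p(\V)-\sigma_p^h(\V)|$ satisfies the bound \eqref{mainA}, and $\max_p|\sigma_p(\V)-\sigma_p^h(\Sm\V)|$ satisfies the bound \eqref{mainB}.
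\end{theorem}
\begin{proof}
Let $\|\V\|_{1+\theta}=1$ and $W\in\{\V,\Sm\V\}$. Put $u_p=Qu_{p,h}$ and $e_p=u_p-u_{p,h}$. The Gram matrix $\Gamma$ of the $u_p$ has entries $\delta_{pq}-(e_p,e_q)$. Hence the functions $w_p=\sum_q(\Gamma^{-1/2})_{pq}u_q$ form an orthonormal basis of $\E$, and $\|w_p-u_p\|_{H^1(\Omega)}\lesssim\eta^2$.

The matrix $(m_W(w_p,w_q))$ has the eigenvalues $\sigma_p(\V)$. By \eqref{basic}, its entries differ from the discrete ones by
\[
m_W(u_p,e_q)+m_W(u_q,e_p)+O(\eta^2).
\]
We conclude by \eqref{key} and Weyl's inequality for symmetric matrices.
\end{proof}

\section{Lower bounds}
In this section $\lambda$ is simple, the meshes are any family satisfying \eqref{mesh}, and
\[
\mathrm{Err}_\theta(h)=\sup_{\|\V\|_{1+\theta}\le1}|\lambda'(\V)-\lambda_h'(\V)| .
\]
Note that $u=\pm(1+o(1))\hat u$. For each fixed $t>0$, \eqref{pollution} and \eqref{sup} give
\begin{equation}\label{away}
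\|e\|_{W^{1,\infty}(\Omega\setminus N_t)}\le C_t(h^k+R_h),\qquad\|e\|_{\Omega\setminus N_t}\le C_t(h^{k+1}+R_h).
\end{equation}

\subsection{Rough velocities}
\begin{theorem}\label{lower1}
Let $d\in\{2,3\}$, $\mu k<2\alpha$ and $0\le\theta\le k$. Then $\mathrm{Err}_\theta(h)\ge ch^{k+\theta}$ for some $c>0$.
\end{theorem}
\begin{proof}
The assumption gives $\eta^2\lesssim R_h=o(h^k)$. The function $\hat u$ is analytic in $\Omega$ and is not a polynomial. So there is a ball $U$, with $\overline U\subset\Omega$, on whose closure neither $\nabla\hat u$ nor $\nabla^{k+1}\hat u$ vanishes. By \eqref{away},
\[
\|e\|_{W^{1,\infty}(U)}\lesssim h^k,\qquad\|e\|_U=o(h^k).
\]
Let $K\subset U$ be an element, and let $p$ be the Taylor polynomial of $u$ of degree $k+1$ at a point of $K$. An inverse inequality gives
\[
|K|^{1/2}\lesssim\|\nabla^{k+1}(p-u_h)\|_K\lesssim h^{-k}\|\nabla(p-u_h)\|_K\lesssim h^{-k}\|\nabla e\|_K+h|K|^{1/2}.
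\]
Thus $\|\nabla e\|_K\gtrsim h^k|K|^{1/2}$. The same comparison with $p$ gives $|\nabla^2e|\lesssim h^{k-1}$ on $K$.

Fix $0\ne\chi\in C_0^\infty(U)$ and put $v=\chi^2e$. For some $c_1>0$,
\[
b(v,e)\ge\|\chi\nabla e\|^2-C\|e\|_U\|e\|_{H^1(U)}\ge c_1h^{2k}.
\]
The field $\nabla v$ has elementwise derivatives $O(h^{k-1})$. Its jumps are $O(h^k)$ and lie on faces of total measure $O(h^{-1})$. Its total variation is therefore $O(h^{k-1})$, and $\|v-\K_tv\|_{W^{1,1}}\lesssim th^{k-1}$.

Take $t=c_2h$ with a small fixed $c_2$, and set $\psi=h^{-k}\K_tv\in C_0^\infty(U)$. Since $|b(v-\K_tv,e)|\lesssim c_2h^{2k}$, we obtain
\[
b(\psi,e)\ge\tfrac12c_1h^k,\qquad\|\psi\|_{W^{m+1,\infty}}\lesssim h^{-m}\quad(m\ge0).
\]
Put $\V=\psi\nabla u/|\nabla u|^2$. Then $\|\V\|_1\lesssim1$, and $\|\V\|_{1+\theta}\lesssim h^{-\theta}$ by interpolation. For $g\in C_0^\infty(\Omega)$, integration by parts gives
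\[
m_\V(u,g)=-b(\V\cdot\nabla u,g)-b(u,\V\cdot\nabla g)=-b(\psi,g).
\]
By density, $m_\V(u,e)=-b(\psi,e)$. Now \eqref{linear} gives $|\lambda'(\V)-\lambda_h'(\V)|\ge c_1h^k-o(h^k)$. Dividing by $\|\V\|_{1+\theta}$ completes the proof.
\end{proof}

\begin{remark}
For $k=1$ the condition $\mu k<2\alpha$ always holds. Hence the first estimate in \eqref{ZH} fails for every $s>1/2$, even on a square. The gap is in \cite[(35)]{ZH}, where the bounded function $D\V$ is treated as a multiplier of $H^s$.

There is also a direct check for the first eigenvalue on quasi-uniform meshes. Let $b_K$ be the product of the barycentric coordinates of $K$. Put $\V=hb_K\nabla u_h/|\nabla u_h|$ on each $K$, with $\V=0$ where $\nabla u_h=0$. This field is uniformly Lipschitz and vanishes on all element faces. Thus $\lambda'(\V)=0$, whereas
\[
|\lambda_h'(\V)|=2\lambda_hh\Big|\sum_K\int_Kb_Ku_h|\nabla u_h|\dx\Big|\simeq h .
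\]
\end{remark}

\subsection{Corner singularities}
Let $d=2$ and $\alpha=\pi/\omega$. At a vertex $a$ with angle $\omega$, use polar coordinates with $0<\vartheta<\omega$ and put $s_a=r^\alpha\sin\alpha\vartheta$. Near $a$, the function $u$ is a Fourier--Bessel series in $J_{n\alpha}(\sqrt\lambda\,r)\sin n\alpha\vartheta$, $n\ge1$. Hence, for a small $\gamma\in(0,1)$,
\begin{equation}\label{expansion}
u=c_as_a+\tilde u,\qquad|\nabla^n\tilde u|\lesssim r^{\alpha+\gamma-n}\quad(n\ge0).
\end{equation}
At vertices with smaller angles the same holds with $c_a=0$. Whether $c_a$ vanishes does not depend on $h$. The first eigenfunction has one sign, so for it $c_a\ne0$ at every vertex with angle $\omega$.

\begin{theorem}\label{lower2}
Let $d=2$, $\alpha=\pi/\omega\notin\mathbb N$ and $\mu k>\alpha$. Assume that $c_a\ne0$ at some vertex. Then there is $\V\in C_0^\infty(\mathbb R^2)^2$, independent of $h$, such that
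\[
\lambda'(\V)-\lambda_h'(\V)=2|\log h_*|\,(\lambda_h-\lambda)+O(h_*^{2\alpha})\ge c\,h^{2\alpha/\mu}|\log h|
\]
for some $c>0$.
\end{theorem}
\begin{proof}
Here $\eta\simeq h_*^\alpha$.

\emph{Step 1: a velocity that changes the largest angles.} At each vertex $a$ with angle $\omega$, let $\V$ coincide near $a$ with the field that is linear in $x-a$, vanishes on the ray $\vartheta=0$, and equals $-(\omega/\alpha)r\mathbf e_\vartheta$ on the ray $\vartheta=\omega$. This field exists because the two rays are linearly independent. Let $\V$ vanish near the other vertices. Near $a$ put
\[
Z_a=\V\cdot\nabla s_a+r^\alpha(\log r\,\sin\alpha\vartheta+\vartheta\cos\alpha\vartheta).
\]
Both summands vanish for $\vartheta=0$. For $\vartheta=\omega$ they equal $\omega r^\alpha$ and $-\omega r^\alpha$. The second summand is harmonic, and
\[
\Delta(\V\cdot\nabla s_a)=2D\V:\nabla^2s_a=-\dv(\A(\V)\nabla s_a).
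\]
Let $Z\in H^1_0(\Omega)$ be the sum of the functions $c_aZ_a$, each multiplied by a fixed smooth cutoff that equals one near $a$. In the expression
\[
g=-\dv(\A(\V)\nabla u)-\lambda u\dv\V-\Delta Z-\lambda Z
\]
the leading singularities cancel. By \eqref{expansion},
\begin{equation}\label{g}
m_\V(u,v)+b(Z,v)=(g,v),\qquad|\nabla^ng|\lesssim r^{\alpha+\gamma-2-n}.
\end{equation}
The identity holds for $v\in C_0^\infty(\Omega)$ and extends to $H^1_0(\Omega)$ by Hardy's inequality.

For outer $j$, the functional $(\chi_jg,\cdot)$ has $|\ell|_k\lesssim\rho_j^{\alpha+\gamma}$. So \eqref{dual2} gives $|(\chi_jg,e)|\lesssim\rho_j^{\alpha+\gamma}P_j$. For inner $j$ the same bound follows from $|(\chi_jg,e)|\lesssim\|rg\|_{A_j^+}E_j^+$. Since $\sum_j\rho_j^{\alpha+\gamma}2^{-\alpha|i-j|}\lesssim\rho_i^\alpha$,
\begin{equation}\label{ge}
|(g,e)|\lesssim\eta^2+\sum_i\rho_i^\alpha\epsilon_i^kE_i\lesssim\eta^2 .
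\end{equation}

\emph{Step 2: the logarithm.} Put $\Lambda=|\log h_*|$ and $Y=Z+\Lambda u$. Near $a$, the function $Y$ is the sum of $c_as_a\log(r/h_*)$, a function homogeneous of degree $\alpha$, and $\Lambda\tilde u$. Since $\Lambda\rho_j^\gamma\lesssim1+J-j$, we have
\[
\rho_j^k\|\nabla^{k+1}Y\|_{A_j^+}\lesssim(1+J-j)\rho_j^\alpha\quad(j\text{ outer}),\qquad\|\nabla Y\|_{A_j^+}\lesssim\rho_j^\alpha\quad(j\text{ inner}).
\]
Consequently
\[
\|Y-I_hY\|_{H^1(\Omega)}\lesssim\rho_J^\alpha\sum_j(1+J-j)2^{-(\mu k-\alpha)(J-j)}\lesssim\eta .
\]
In particular $(u_h,I_hY)=\Lambda\|u\|^2+O(1)=\Lambda+O(1)$. As $b(u,e)=0$, \eqref{galerkin} gives
\[
b(Z,e)=b(Y,e)=-\Lambda(\lambda_h-\lambda)+O(\eta^2).
\]
Together with \eqref{g}, \eqref{ge} and \eqref{linear}, this proves the asserted expansion.

\emph{Step 3: the eigenvalue error.} Let $c_a\ne0$. An element touching $a$ contains a disc $D$ of radius $ch_*$ whose distance from $\partial\Omega$ is at least $ch_*$. After dilation by $1/h_*$ about $a$, these discs lie in a compact subset of the open sector. There $s_a$ is analytic and is not a polynomial, because $\alpha\notin\mathbb N$. Compactness and homogeneity give
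\[
\inf_{p\in\mathbb P_k}\|\nabla(s_a-p)\|_D\gtrsim h_*^\alpha .
\]
Since $\|\nabla\tilde u\|_D\lesssim h_*^{\alpha+\gamma}$, we obtain $\|\nabla e\|\gtrsim\eta$.

On the other hand, $\|e\|_{N_t}\lesssim t\eta$ by Hardy's inequality. By \eqref{away}, $\|e\|_{\Omega\setminus N_t}=o(\eta)$ for each fixed $t$. Hence $\|e\|=o(\eta)$, and
\[
\lambda_h-\lambda=\|\nabla e\|^2-\lambda\|e\|^2\gtrsim h_*^{2\alpha}.\qedhere
\]
\end{proof}

\begin{corollary}\label{exact}
{\rm(i)} Let $\lambda$ be the first eigenvalue of a polygon with $\alpha=\pi/\omega\notin\mathbb N$, and let $\mu k\ne\alpha$. Then
\[
\mathrm{Err}_\theta(h)\simeq h^{k+\theta}+R_h\qquad(0\le\theta\le k).
\]
{\rm(ii)} If $k=1$, then $\mathrm{Err}_0(h)\simeq h$ for every simple eigenvalue of a Lipschitz polygon or polyhedron.
\end{corollary}
\begin{proof}
The upper bounds follow from \eqref{mainA}. For the lower bound in (i) there are three cases. If $\mu k<\alpha$, then $R_h\le h^{k+\theta}$ and Theorem~\ref{lower1} applies. If $\alpha<\mu k<2\alpha$, then Theorems~\ref{lower1} and \ref{lower2} both apply. If $\mu k\ge2\alpha$, then $h^{k+\theta}\le R_h$ and Theorem~\ref{lower2} applies. In (ii) we have $\mu<2\alpha$, so $R_h=o(h)$ and Theorem~\ref{lower1} applies.
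\end{proof}

\section{Conclusions}
The error of the volume shape gradient of a Dirichlet eigenvalue is bounded by two terms: $h^{k+\theta}$ from the roughness of the velocity, and $R_h$ from the corners. Under the hypotheses of Corollary~\ref{exact}(i) this bound is exact. Smoothing the velocity improves the first term by one order, up to a logarithm when $\theta=k-1$. Grading the mesh reduces the second term to $h^{2k}$. We have not proved lower bounds for the smoothed formula or the boundary formula, nor for the corner term when $d=3$ or $\mu k=\alpha$. Neumann conditions and quadrature errors are not treated.

\appendix
\section{Proof of Lemma~\ref{decay}}
\emph{Step 1: harmonic functions.} Let $z\in H^1_0(\Omega)$ be harmonic in $N_R$, where $R\le1$. We claim that
\begin{equation}\label{harm}
\|\nabla_rz\|_{N_t}\lesssim\min\{1,t/R\}^\alpha\|\nabla z\| .
\end{equation}
By Hardy's inequality we may assume that $t/R$ is small.

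Let $d=2$. After reducing $R$ by a fixed factor, $N_R$ is a disjoint union of sectors. In a sector with angle $\omega'\le\omega$,
\[
z=\sum_{n\ge1}a_nr^{n\pi/\omega'}\sin(n\pi\vartheta/\omega').
\]
The terms are orthogonal for both $\int|\nabla z|^2$ and $\int z^2/r^2$ over the sector of radius $t$. The contribution of the $n$th term is proportional to $t^{2n\pi/\omega'}$. This proves \eqref{harm}.

For $d=3$ we use the weighted regularity theorem for the Dirichlet Laplacian on polyhedra; see \cite{BCD,CDN,MR}. It states that, for $0\le\alpha<\min\{\pi/\omega,\nu+1/2\}$, every $v\in H^1_0(\Omega)$ with $r^{1-\alpha}\Delta v\in L^2(\Omega)$ satisfies
\[
\|r^{-\alpha}\nabla_rv\|\lesssim\|r^{1-\alpha}\Delta v\| .
\]
Take $v=\chi z$, where $\chi=1$ on $N_{R/2}$, $\chi=0$ outside $N_{3R/4}$ and $|\nabla^n\chi|\lesssim R^{-n}$. Then $\Delta v$ is supported where $r\simeq R$, and $\|\Delta v\|\lesssim R^{-1}\|\nabla_rz\|$. This gives \eqref{harm}.

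\emph{Step 2: decaying sources.} Let $z\in H^1_0(\Omega)$ satisfy $\|\nabla z\|\lesssim1$ and $-\Delta z=g$ in $N_R$. Assume that $\|rg\|_{N_t}\lesssim(t/R)^\beta$ for $t\le R$, where $0<\beta\ne\alpha$. Let $z_n\in H^1_0(\Omega)$ solve
\[
-\Delta z_n=g\,\mathbf 1_{\{2^{-n-1}R\le r<2^{-n}R\}},\qquad n\ge0 .
\]
Hardy's inequality gives $\|\nabla z_n\|\lesssim2^{-n\beta}$. The function $z_n$ is harmonic in $N_{2^{-n-1}R}$, and $z-\sum_nz_n$ is harmonic in $N_R$. By \eqref{harm}, for $t\le R$,
\begin{equation}\label{boot}
\|\nabla_rz\|_{N_t}\lesssim(t/R)^\alpha+\sum_n2^{-n\beta}\min\{1,2^nt/R\}^\alpha\lesssim(t/R)^{\min\{\alpha,\beta\}} .
\end{equation}

\emph{Step 3: iteration.} For (i), let $\|w\|=1$ and take $z=w$, $R=1$ and $g=\lambda z$. Suppose that $\|\nabla_rz\|_{N_t}\lesssim(t/R)^\gamma$ for some $0\le\gamma<\alpha$. This is true for $\gamma=0$. Since $\|rz\|_{N_t}\le t^2\|\nabla_rz\|_{N_t}$, \eqref{boot} applies with any $\beta\in[\gamma+1,\gamma+2]\setminus\{\alpha\}$. After finitely many steps the exponent reaches $\alpha$.

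For (ii), let $\|H\|=1$ and $z=G\ell$. The case $i=j$ follows from the boundedness of $G$. If $i>j$, take $R=\rho_{j+1}$. In $N_R$ we have $-\Delta z=\lambda z-\phi$, where $\phi\in\E$ and $\|\phi\|\lesssim1$. By (i), $\|r\phi\|_{N_t}\lesssim t^{2+\alpha}$. The same iteration therefore gives $\|\nabla_rz\|_{N_t}\lesssim(t/R)^\alpha$, and we take $t=\rho_i$.

If $i<j$, let $H'$ vanish outside $A_i$ and put $\ell'(v)=(H',\nabla_rv)$. By the symmetry of $G$ and the case just proved,
\[
|(H',\nabla_rG\ell)|=|\ell(G\ell')|\le\|\nabla_rG\ell'\|_{A_j}\lesssim2^{-\alpha(j-i)}\|H'\| .
\]
Taking the supremum over $\|H'\|=1$ finishes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{BO} I. Babu\v ska, J. Osborn, Eigenvalue problems, in: Handbook of Numerical Analysis II, North-Holland, 1991, 641--787.
\bibitem{BB} B. Bogosel, D. Bucur, On the polygonal Faber--Krahn inequality, arXiv:2203.16409.
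\bibitem{BCD} A. Buffa, M. Costabel, M. Dauge, Anisotropic regularity results for Laplace and Maxwell operators in a polyhedron, C. R. Math. Acad. Sci. Paris 336 (2003).
\bibitem{CDN} M. Costabel, M. Dauge, S. Nicaise, Analytic regularity for linear elliptic systems in polygons and polyhedra, Math. Models Methods Appl. Sci. 22 (2012); arXiv:1002.1772.
\bibitem{DHH} K. Deckelnick, P. J. Herbert, M. Hinze, A novel $W^{1,\infty}$ approach to shape optimisation with Lipschitz domains, ESAIM Control Optim. Calc. Var. 28 (2022).
\bibitem{DZ} M. C. Delfour, J.-P. Zol\'esio, Shapes and Geometries, 2nd ed., SIAM, 2011.
\bibitem{DRS} L. Diening, J. Rolfes, A. J. Salgado, Pointwise gradient estimate of the Ritz projection, SIAM J. Numer. Anal. 62 (2024); arXiv:2305.03575.
\bibitem{ES} M. Eigel, K. Sturm, Reproducing kernel Hilbert spaces and variable metric algorithms in PDE constrained shape optimisation, arXiv:1604.05017.
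\bibitem{EHLW} T. Etling, R. Herzog, E. Loayza, G. Wachsmuth, First and second order shape optimization based on restricted mesh deformations, SIAM J. Sci. Comput. 42 (2020); arXiv:1810.10313.
\bibitem{GLZ} W. Gong, J. Li, S. Zhu, Improved discrete boundary type shape gradients for PDE-constrained shape optimization, SIAM J. Sci. Comput. 44 (2022).
\bibitem{GZ} W. Gong, S. Zhu, On discrete shape gradients of boundary type for PDE-constrained shape optimization, SIAM J. Numer. Anal. 59 (2021).
\bibitem{Henrot} A. Henrot, Extremum Problems for Eigenvalues of Elliptic Operators, Birkh\"auser, 2006.
\bibitem{HPS} R. Hiptmair, A. Paganini, S. Sargheini, Comparison of approximate shape gradients, BIT 55 (2015), 459--485.
\bibitem{Laurain} A. Laurain, Distributed and boundary expressions of first and second order shape derivatives in nonsmooth domains, J. Math. Pures Appl. 134 (2020).
\bibitem{MR} V. Maz'ya, J. Rossmann, Elliptic Equations in Polyhedral Domains, American Mathematical Society, 2010.
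\bibitem{NS} J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz--Galerkin methods, Math. Comp. 28 (1974), 937--958.
\bibitem{PWF} A. Paganini, F. Wechsung, P. E. Farrell, Higher-order moving mesh methods for PDE-constrained shape optimization, SIAM J. Sci. Comput. 40 (2018); arXiv:1706.03117.
\bibitem{SW78} A. H. Schatz, L. B. Wahlbin, Maximum norm estimates in the finite element method on plane polygonal domains, Parts 1 and 2, Math. Comp. 32 (1978) and 33 (1979).
\bibitem{SW95} A. H. Schatz, L. B. Wahlbin, Interior maximum-norm estimates for finite element methods, Part II, Math. Comp. 64 (1995), 907--928.
\bibitem{SZ} L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp. 54 (1990), 483--493.
\bibitem{Stein} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
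\bibitem{ZH} S. Zhu, X. Hu, Convergence analysis of Galerkin finite element approximations to shape gradients in eigenvalue optimization, arXiv:1807.00265 (2018).
\bibitem{ZHL} S. Zhu, X. Hu, Q. Liao, Convergence analysis of Galerkin finite element approximations to shape gradients in eigenvalue optimization, BIT 60 (2020).
\end{thebibliography}
\end{document}
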